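# A SHORT CONVERGENCE PROOF FOR THE LMS ALGORITHM WITH COMPACT CONVEX CONSTRAINTS AND MIXING DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give short proofs of the convergence results stated by Combettes and Bondon for the LMS algorithm projected onto a compact convex set. The data are strictly stationary, have a positive definite correlation matrix, and satisfy their moment conditions and their summability conditions on the $\alpha$- or $\rho$-mixing coefficients. For a constant step-size $\mu$, the asymptotic mean-square deviation and excess error are $O(\mu)$. For square-summable but nonsummable step-sizes, monotone or not, the filter converges almost surely and in every $\mathcal L^p$. The only probabilistic theorems used, beyond elementary integration theory, are Davydov's covariance inequality and Birkhoff's ergodic theorem.

## INTRODUCTION

The LMS algorithm adjusts a linear filter by taking a gradient step on each new squared error. When the filter must lie in a convex set, each step is followed by a projection. Dependent data complicate the analysis, because the current filter is then correlated with the sample used to update it.

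Krieger and Masry [11] studied this algorithm for mixing data on a hypercube and a hypersphere, and vanishing step-sizes on a hypercube were considered in [14]. Combettes and Bondon [5] stated the results for an arbitrary compact convex set, referring to the report [6] for proofs. General methods for dependent data include the ODE method with perturbed test functions [12] and comparison with a delayed iterate [1, 8, 9]. These also treat more general costs, but the recent results do not contain those of [5]. The almost sure theorem of [1] has an extra condition coupling the step-sizes to a sequence of delays. The bounds of [9] concern averaged iterates and require the gradient to vanish at the solution. The sharp last-iterate bounds of [4] assume independent samples and uniformly Lipschitz losses.

In this paper, we prove Propositions 1–5 of [5] under the assumptions made there, and we keep their numbering. The main results, Propositions 3–5, follow from three observations.

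- Writing the filter as the sum of its increments bounds its covariance with the current data. This gives the mean-square bound.
- With vanishing step-sizes, the same covariance bound shows that the *fourth* power of the distance to the optimum has absolutely summable increments. This gives almost sure convergence.
- With a small constant step-size, two runs started one sample apart merge. The mean-square deviation therefore has vanishing increments, and the usual one-step inequality bounds the excess error.

No martingale theorem, maximal inequality, limiting differential equation, Poisson equation, or choice of delay is needed.

The ingredients have precedents. The first observation is a form of the summation by parts behind perturbed test functions [12]. The second adapts a lemma of Alber, Iusem, and Solodov [2] on slowly varying sequences to unbounded random increments. The third combines contraction on average [7] with the excitation argument for the unconstrained algorithm [3]. We could not consult [6] or the full text of [11]. We therefore cannot compare our proofs with theirs line by line, and we claim no priority for the individual steps, in particular the first.

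## NOTATIONS AND ASSUMPTIONS

The real process $(X_k,Y_k)_{k\in\mathbb Z}$ is square-integrable and stationary. Stationarity is meant in the strict sense, as the definitions of mixing in [5] require. Put $\underline X_k=[X_k,\dots,X_{k-N+1}]^t$, $R=\mathsf E\underline X_0\underline X_0^t$, and $\underline r=\mathsf EY_0\underline X_0$. The extreme eigenvalues of $R$ satisfy $0<\lambda_1\le\lambda_N$. The Euclidean norm is $\|\cdot\|$ and the $\mathcal L^q$ norm is $|\cdot|_q$.

The set $S\subset\mathbb R^N$ is nonempty, closed, and convex. Its projector $P_S$ is firmly nonexpansive:

$$\|P_S\underline u-P_S\underline v\|^2+\|(P_S\underline u-P_S\underline v)-(\underline u-\underline v)\|^2\le\|\underline u-\underline v\|^2. \tag{1}$$

Minimizing $\mathsf E|Y_0-\underline u^t\underline X_0|^2$ over $S$ amounts to minimizing $\Theta(\underline u)=\frac12\underline u^tR\underline u-\underline u^t\underline r$ over $S$.

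## DETERMINISTIC ALGORITHM

The results for known correlations are classical [13], and we include them for completeness.

**Proposition 1.** $\Theta$ has a unique minimizer $\underline w^*$ on $S$. For each $\mu>0$, it is the only fixed point of $\underline u\mapsto P_S(\underline u-\mu\nabla\Theta(\underline u))$. If $\varepsilon>0$ and $\varepsilon\le\mu_k\le2/\lambda_N-\varepsilon$ for all $k$, the iteration $\underline w_{k+1}=P_S(\underline w_k-\mu_k\nabla\Theta(\underline w_k))$ converges geometrically to $\underline w^*$.

**Proposition 2.** $\underline w^*$ is the projection of $\underline u^*=R^{-1}\underline r$ onto $S$ in the norm $\|\underline u\|_R=(\frac12\underline u^tR\underline u)^{1/2}$.

*Proof of both.* The identity $\Theta(\underline u)=\Theta(\underline u^*)+\|\underline u-\underline u^*\|_R^2$ gives existence, uniqueness, and Proposition 2. Minimality and the fixed point equation are each equivalent to $\underline w^*\in S$ and $\nabla\Theta(\underline w^*)^t(\underline u-\underline w^*)\ge0$ for all $\underline u\in S$. Geometric convergence follows from (1) and $\|I-\mu_kR\|\le1-\varepsilon\lambda_1$. □

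Expanding $\Theta$ about $\underline w^*$ and dropping the nonnegative linear term gives

$$(\forall\underline u\in S)\quad 2\Theta(\underline u)-2\Theta(\underline w^*)\ge\lambda_1\|\underline u-\underline w^*\|^2. \tag{2}$$

## STOCHASTIC ALGORITHM

Let $\Theta_k(\underline u)=\frac12(\underline u^t\underline X_k)^2-Y_k\underline u^t\underline X_k$, so that $\mathsf E\Theta_k(\underline u)=\Theta(\underline u)$. Given a deterministic $\underline w_0\in\mathbb R^N$ and deterministic step-sizes $\mu_k>0$, the algorithm is

$$\underline w_{k+1}=T_k(\underline w_k),\quad\text{where}\quad T_k(\underline u)=P_S(\underline u-\mu_k\nabla\Theta_k(\underline u)). \tag{3}$$

Write $\mathcal F_l^n$ for the $\sigma$-algebra generated by $(X_k,Y_k)_{l\le k\le n}$.

**Definition 1.** The coefficient $\alpha_i$ is the supremum of $|\mathsf P(A\cap B)-\mathsf PA\,\mathsf PB|$ over $A\in\mathcal F_{-\infty}^0$ and $B\in\mathcal F_i^{+\infty}$. The coefficient $\rho_i$ is the supremum of the absolute correlation between square-integrable variables measurable with respect to these two $\sigma$-algebras.

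**Assumption 1.** For some $\delta>0$, $\sum_i\alpha_i^{\delta/(2+\delta)}<+\infty$, and $X_0^2$ and the entries of $Y_0\underline X_0$ belong to $\mathcal L^q$ with $q=2+\delta$.

**Assumption 2.** $\sum_i\rho_i<+\infty$, and $X_0^2$ and the entries of $Y_0\underline X_0$ belong to $\mathcal L^q$ with $q=2$.

By stationarity, these moment conditions are among those imposed in [5]. **From now on, $S$ is compact and Assumption 1 or Assumption 2 holds.** The main results are as follows.

**Proposition 3.** There is a constant $K_0$ such that, for every constant step-size $\mu>0$,

$$\limsup_{k\to+\infty}\mathsf E\|\underline w_k-\underline w^*\|^2\le\mu K_0.$$

**Proposition 4.** Let $\epsilon_k=\mathsf E|Y_k-\underline w_k^t\underline X_k|^2-\mathsf E|Y_0-\underline w^{*t}\underline X_0|^2$. There is a constant $K_1$ such that, for every constant step-size $\mu>0$,

$$\limsup_{k\to+\infty}\epsilon_k\le\mu K_1.$$

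**Proposition 5.** If $\sum_k\mu_k=+\infty$ and $\sum_k\mu_k^2<+\infty$, then $\underline w_k\to\underline w^*$ almost surely and in $\mathcal L^p$ for every $p\in\,]0,+\infty[$.

The constants $K_0$ and $K_1$ depend only on $S$ and on the law of the data. The letter $C$ below denotes constants that do not depend on $k$, on $\underline w_0$, or on the step-sizes.

### The covariance bound

Let $D$ be the diameter of $S$ and set

$$G_k=1+\max_{\underline u\in S}\|\nabla\Theta_k(\underline u)\|,\qquad v_k=\|\underline w_k-\underline w^*\|^2,\qquad a_k=\mathsf Ev_k.$$

Since $\nabla\Theta_k(\underline u)=\underline X_k\underline X_k^t\underline u-Y_k\underline X_k$, we have $G_k\in\mathcal L^q$. For $k\ge1$, the vector $\underline w_k$ lies in $S$ and is $\mathcal F_{-\infty}^{k-1}$-measurable, and (1) gives

$$\|\underline w_{k+1}-\underline w_k\|\le\mu_kG_k. \tag{4}$$

Put $\gamma_i=1$ for $0\le i<N$. For $i\ge N$, put $\gamma_i=8\alpha_{i-N+1}^{\delta/(2+\delta)}$ under Assumption 1 and $\gamma_i=\rho_{i-N+1}$ under Assumption 2. Then $\Gamma=\sum_i\gamma_i$ is finite. If $j\le k$ and $U,V\in\mathcal L^q$ are measurable with respect to $\mathcal F_{-\infty}^j$ and $\mathcal F_{k-N+1}^{+\infty}$ respectively, then

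$$|\mathrm{cov}(U,V)|\le\gamma_{k-j}|U|_q|V|_q. \tag{5}$$

For $k-j<N$, this is the Cauchy–Schwarz inequality. Otherwise it is Davydov's inequality [10, Corollary A.2] or the definition of $\rho_i$. Finally, for $k\ge1$, let

$$\beta_k=\gamma_k+\sum_{j=1}^k\gamma_{k-j}\mu_j\ \ge\ \mu_k.$$

**Lemma 1.** Let $Z_k=f(\underline X_k,Y_k)\in\mathcal L^q$ and let $\varphi:S\to\mathbb R$ be Lipschitz. Then $|\mathrm{cov}(\varphi(\underline w_k),Z_k)|\le C\beta_k$ for all $k\ge1$, with $C$ depending on $f$ and $\varphi$.

*Proof.* Write

$$\varphi(\underline w_k)=\varphi(\underline w_1)+\sum_{j=1}^{k-1}\big(\varphi(\underline w_{j+1})-\varphi(\underline w_j)\big).$$

The first term is bounded by $\max_S|\varphi|$ and is $\mathcal F_{-\infty}^0$-measurable. The $j$th increment is $\mathcal F_{-\infty}^j$-measurable and, by (4), its $\mathcal L^q$ norm is at most $C\mu_j$. Apply (5) to each term. □

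Let $k\ge1$. By (1) and the convexity of $\Theta_k$,

$$v_{k+1}\le\|\underline w_k-\underline w^*-\mu_k\nabla\Theta_k(\underline w_k)\|^2\le v_k-2\mu_k\big(\Theta_k(\underline w_k)-\Theta_k(\underline w^*)\big)+\mu_k^2G_k^2.$$

Since $\epsilon_k=2\mathsf E\big(\Theta_k(\underline w_k)-\Theta_k(\underline w^*)\big)$, taking expectations yields

$$a_{k+1}\le a_k-\mu_k\epsilon_k+\mu_k^2\,\mathsf EG_0^2. \tag{6}$$

Now $\Theta_k(\underline u)$ is a polynomial in $\underline u$ whose coefficients are constant multiples of entries of $\underline X_k\underline X_k^t$ and $Y_k\underline X_k$. Applying Lemma 1 to each monomial gives $|\mathsf E\Theta_k(\underline w_k)-\mathsf E\Theta(\underline w_k)|\le C\beta_k$. Hence $\epsilon_k\ge\lambda_1a_k-C\beta_k$ by (2), and (6) becomes

$$a_{k+1}\le(1-\lambda_1\mu_k)a_k+C\mu_k\beta_k. \tag{7}$$

*Proof of Proposition 3.* Here $\beta_k\to\Gamma\mu$, and $a=\limsup a_k\le D^2$. If $\lambda_1\mu\le1$, then (7) gives $a\le(1-\lambda_1\mu)a+C\Gamma\mu^2$, that is, $a\le\mu C\Gamma/\lambda_1$. Otherwise $a\le D^2\le\mu\lambda_1D^2$. □

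### Vanishing step-sizes

*Proof of Proposition 5.* The convolution of a summable sequence with a square-summable one is square-summable. Thus $\sum\beta_k^2<+\infty$, and so $\sum\mu_k\beta_k<+\infty$. Summing (7) gives $\sum\mu_ka_k<+\infty$.

Lemma 1, with $Z_k=G_k$ and $\varphi=\|\cdot-\underline w^*\|^2$, gives $\mathsf E(G_kv_k)\le a_k\mathsf EG_0+C\beta_k$. Therefore

$$\sum_{k\ge1}\big(\mu_kG_kv_k+\mu_k^2G_k^2\big) \tag{8}$$

has finite expectation and is almost surely finite. By (4), $|v_{k+1}-v_k|\le2D\mu_kG_k$, whence

$$|v_{k+1}^2-v_k^2|\le2v_k|v_{k+1}-v_k|+|v_{k+1}-v_k|^2\le4D\mu_kG_kv_k+4D^2\mu_k^2G_k^2.$$

So $(v_k^2)$ converges whenever (8) is finite. Its limit is then zero, because $G_k\ge1$ forces $\sum\mu_kv_k<+\infty$ while $\sum\mu_k=+\infty$. Since $S$ is bounded, convergence in $\mathcal L^p$ follows by dominated convergence. □

### The excess error

When $\underline u^*\notin S$, the gradient $\nabla\Theta(\underline w^*)$ is nonzero, and Proposition 3 only gives an excess error of order $\sqrt\mu$. We return instead to (6), where it suffices to show that $a_k-a_{k+1}\to0$.

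**Lemma 2.** There is a $\bar\mu>0$, depending only on the law of the data, with the following property. For every constant step-size $\mu\le\bar\mu$, any two random sequences satisfying $\underline u_{k+1}=T_k(\underline u_k)$ and $\underline u'_{k+1}=T_k(\underline u'_k)$ for $k\ge1$ obey $\underline u_k-\underline u'_k\to\underline 0$ almost surely.

*Proof.* Set $\underline d_k=\underline u_k-\underline u'_k$ and $\underline c_k=(I-\mu\underline X_k\underline X_k^t)\underline d_k$. By (1),

$$\|\underline d_{k+1}\|^2+\|\underline d_{k+1}-\underline c_k\|^2\le\|\underline c_k\|^2=\|\underline d_k\|^2-\mu\big(2-\mu\|\underline X_k\|^2\big)(\underline X_k^t\underline d_k)^2. \tag{9}$$

In particular,

$$\|\underline d_{k+1}\|\le\|\underline c_k\|\le e^{\mu\|\underline X_k\|^2}\|\underline d_k\|. \tag{10}$$

Given $L\ge1$, let $\kappa_n$ and $\tau_n$ be the smallest eigenvalue and the trace of $\sum_{k=nL+1}^{nL+L}\underline X_k\underline X_k^t$. Under either assumption $\alpha_i\to0$, since $\alpha_i\le\rho_i$. So the data, and the sequence of their blocks of length $L$, are ergodic. By Birkhoff's theorem, $L^{-1}\sum_{k=1}^L\underline X_k\underline X_k^t\to R$ almost surely. We can therefore fix $L$ such that $\mathsf E\kappa_0>0$.

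Suppose that $\mu\tau_0\le1$, so that $\mu\|\underline X_k\|^2\le1$ for $1\le k\le L$. Summing (9) gives

$$\sum_{k=1}^L\Big(\|\underline d_{k+1}-\underline c_k\|^2+\mu(\underline X_k^t\underline d_k)^2\Big)\le\|\underline d_1\|^2-\|\underline d_{L+1}\|^2=:\eta^2,\qquad\eta\ge0.$$

For $1\le k\le L$, it follows that $\|\underline d_{k+1}-\underline c_k\|\le\eta$ and $\|\underline c_k-\underline d_k\|\le\sqrt\mu\,|\underline X_k^t\underline d_k|\le\eta$. Thus each step moves $\underline d_k$ by at most $2\eta$, and

$$\sqrt\mu\,|\underline X_k^t\underline d_1|\le\sqrt\mu\,|\underline X_k^t\underline d_k|+\|\underline d_k-\underline d_1\|\le2L\eta.$$

Squaring and summing over $k$ gives $\mu\kappa_0\|\underline d_1\|^2\le4L^3\eta^2$, that is,

$$\|\underline d_{L+1}\|^2\le\Big(1-\frac{\mu\kappa_0}{4L^3}\Big)\|\underline d_1\|^2.$$

The same argument applies to every block with $\mu\tau_n\le1$, and (10) covers the others. Hence, for $nL<k\le nL+L$,

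$$\|\underline d_k\|^2\le\|\underline d_1\|^2\exp\Big(2\mu\tau_n-\mu\sum_{i=0}^{n-1}\xi_i\Big),\qquad
\xi_i=\begin{cases}\kappa_i/(4L^3)&\text{if }\mu\tau_i\le1,\\-2\tau_i&\text{otherwise.}\end{cases} \tag{11}$$

Since $|\xi_0|\le2\tau_0\in\mathcal L^1$, we have $\mathsf E\xi_0\to\mathsf E\kappa_0/(4L^3)>0$ as $\mu\downarrow0$. Choose $\bar\mu$ so that $\mathsf E\xi_0>0$ for all $\mu\le\bar\mu$. By Birkhoff's theorem, $n^{-1}\sum_{i<n}\xi_i\to\mathsf E\xi_0$ and $\tau_n/n\to0$ almost surely, so the exponent in (11) tends to $-\infty$. □

*Proof of Proposition 4.* Let $\mu\le\bar\mu$ and start the algorithm one sample later: $\underline w'_1=\underline w_0$ and $\underline w'_{k+1}=T_k(\underline w'_k)$ for $k\ge1$. By stationarity, $\underline w'_{k+1}$ has the same law as $\underline w_k$. Lemma 2 and dominated convergence give

$$|a_k-a_{k+1}|\le2D\,\mathsf E\|\underline w'_{k+1}-\underline w_{k+1}\|\to0.$$

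It now follows from (6) that $\limsup\epsilon_k\le\mu\,\mathsf EG_0^2$.

If $\mu>\bar\mu$, we use the fact that $\Theta_k$ is $G_k$-Lipschitz on $S$. For $k\ge1$, it gives $\epsilon_k\le2D\,\mathsf EG_0\le2\mu D\,\mathsf EG_0/\bar\mu$. We may thus take $K_1=\max\{\mathsf EG_0^2,\ 2D\,\mathsf EG_0/\bar\mu\}$. □

## THE CASE OF MULTIPLE CONVEX CONSTRAINTS

The proofs use neither smoothness of the boundary of $S$ nor the existence of an interior point. They apply unchanged when $S=\bigcap_{i=1}^mS_i$ is a nonempty bounded intersection of closed convex sets, provided that $P_S$ is evaluated exactly. This covers the parallel procedure of [5] with its inner loop run to the limit. Truncation of that loop, which is left open in [5], is not treated here.
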